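# A COMMUNICATION LOWER BOUND FOR CONSTRAINT REDUCTION IN CONVEX QUADRATIC PROGRAMS WITH ONLY FOUR ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint-reduced methods for convex quadratic programming base each iteration on a small working set. One would like their cost to be governed by the number of active constraints rather than by the number $n$ of variables. We show that in the worst case it cannot be. The result covers all methods, randomized or not, that process the constraints in separate blocks and combine the blocks through summaries of finite length. These include finite-precision implementations of the usual constraint-reduced interior-point and working-set methods. We construct projection problems with at most $n^2$ constraints, $O(\log n)$-bit data, a known strictly feasible point, and a nondegenerate solution at which exactly four constraints are active. A method that halves the optimality gap on these problems, using $P$ rounds and $C\ge n$ bits of summaries, must have $P^2C=\Omega(n^2)$. Hence, if the iteration count and word length are polylogarithmic, the working sets must reach size $n/\mathrm{polylog}(n)$. In that regime the bound is tight up to polylogarithmic factors.

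**Keywords:** Convex Quadratic Programming, Constraint Reduction, Working Sets, Communication Complexity, Brascamp–Lieb Inequality

## 1. Introduction

We study the convex quadratic programming (CQP) problem

$$\min_x\ f(x):=\tfrac12x^THx+c^Tx\qquad\text{s.t. } Ax\ge b, \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$, $m\gg n$, and $H$ positive definite. If $k$ constraints are active at the solution $x^*$, then these $k$ constraints alone determine $x^*$. Constraint reduction tries to profit from this fact without knowing which constraints they are.

Tits, Absil and Woessner [20] developed such a scheme for linear programming. Jung, O'Leary and Tits [11] extended it to CQP and let the working set shrink as the iteration proceeds. They report that the cap on its size matters little once it exceeds the number of active constraints. Their rule nevertheless always keeps at least $n$ constraints, and they suggest a cap of $3n$.

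For linear programming, a floor of $n$ is explained by the need for a nonsingular normal matrix. That explanation disappears when $H$ is positive definite, and Laiu and Tits [12] argue that the floor is usually wasteful for CQP. This raises the following question.

*Can (1.1) be solved with a working-set size and an iteration count that are both polynomial in $k$, in $\log(mn)$, and in the number of digits of the data and of the answer?*

Known results come close. Clarkson's sampling algorithm [7] needs only $O(k\log m)$ iterations. However, its sample size depends on the number of constraints needed to determine the solutions of the sampled subproblems, which can be $n$. Greedy methods [8] use working sets whose size is independent of $n$, but it grows polynomially with the inverse accuracy. The sketches of Pilanci and Wainwright [17] have size proportional to the sparsity of the solution, multiplied by a restricted condition number. The method of Lee and Sidford [13] depends only logarithmically on conditioning, but its streaming implementation [14] uses about $\sqrt n$ passes and $n^2$ words, whatever $k$ may be.

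The lower bounds known to us do not decide the question. Assadi, Karpov and Zhang [2] prove a tradeoff between passes and memory in two variables, which forces at most logarithmically many passes. Dagan, Kur and Shamir [9] prove quadratic memory bounds for one pass. Vempala, Wang and Woodruff [22] prove quadratic communication bounds for the exact solution of linear systems with unrestricted conditioning. Marsden et al. [15] prove memory bounds in the first-order oracle model. None of the last three works concerns solutions that are determined by a bounded number of constraints.

In this paper we answer the question negatively, already for $k=4$ and $H=I$, for all methods that combine blocks of constraints through finite summaries. We restrict neither the selection rule, nor the search direction, nor the computation spent on the working set. A polylogarithmic number of iterations requires nearly $n^2$ bits, which is the size of $n$ dense constraints. Thus the floor used in [11] has a justification that does not involve the rank of the normal matrix.

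The proof has two parts. The first is a lower bound on communication for products of Gaussian matrices. It follows the pattern of pointer chasing [16], and the splitting of a chain into odd and even links also appears in [1]. Here the pointer is a real vector about which many bits leak in every round, and we control the leak with a sharp form of the Brascamp–Lieb inequality. The second part compresses the dense multiplier vector of the chain into four constraints and hides them among inactive ones. It uses an overlap argument of the kind developed for set disjointness [3, 18].

Section 2 describes the methods covered and states the results. Section 3 constructs the hard problems, and Section 4 treats two related formulations. Section 5 concludes. The supporting proofs are in Appendix A.

## 2. The Limits of Constraint Reduction

### 2.1. Notation

The rows of $A$ are $a_i^T$, and $a_i^Tx-b_i$ is the $i$th slack. The set of constraints active at $x^*$ is $\mathcal A$, and $A_{\mathcal A}$ consists of the corresponding rows. Norms are Euclidean or spectral unless marked otherwise. We write $\mathbf 1$ for the vector of ones and $e$ for the first unit vector.

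Differential entropy, relative entropy and mutual information are denoted by $h(\cdot)$, $D(\cdot\|\cdot)$ and $I(\cdot\,;\cdot)$, and use natural logarithms. Pinsker's inequality states that total variation distance is at most $\sqrt{D/2}$.

### 2.2. Methods and problems

**DEFINITION 2.1.** In a *$(P,C)$-method*, the constraints are divided into four consecutive blocks of equal size, each with its own processor.

- A processor knows its block, the objective, the dimensions, and a shared random string. Its storage and computing power are unlimited.
- There are $P$ rounds. In each round, the processors simultaneously post messages, which may depend on all messages from earlier rounds.
- For each value of the random string, the record $\Pi$ of all messages takes at most $2^C$ values. We call $\Pi$ the *transcript*.
- The output is a function of $\Pi$ and of the shared information.

Thus $C$ counts the bits exchanged. A method that respects its budget only on a given class of problems can be cut off on all others, at the cost of a constant factor in $C$.

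Let $\ell:=\lceil K\log_2n\rceil$, where $K$ is an absolute constant fixed in Appendix A.1. The class $\mathcal C_n$ consists of the problems (1.1) with $H=I$, with $m\le n^2$ divisible by four, and with the following properties.

1. The entries of $A$, $b$ and $c$ are integer multiples of $2^{-\ell}$, of magnitude at most $n^{15}$.
2. Every slack at the origin is at least $n^{-11}$.
3. Exactly four constraints are active at $x^*$. They satisfy $A_{\mathcal A}A_{\mathcal A}^T\succeq I$, and their multipliers lie in $[1/2,2]$. Every other slack at $x^*$ is at least $n^{-11}$.
4. We have $1/200\le\|x^*\|\le11$ and $f(0)-f(x^*)\le\frac9{16}\|x^*\|^2$.

We say that a method *succeeds* if it returns either the index of an active constraint or a point $\hat x$ with

$$\|\hat x-x^*\|\le\tfrac34\|x^*\|. \tag{2.1}$$

Every feasible $x$ satisfies $\frac12\|x-x^*\|^2\le f(x)-f(x^*)$. By property 4, any feasible point whose optimality gap is at most half that of the origin therefore satisfies (2.1).

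### 2.3. The lower bound

**THEOREM 2.2.** *There is an absolute constant $\gamma>0$ with the following property. Let $P\ge1$, $C\ge n$ and*

$$P^2C\le\gamma n^2. \tag{2.2}$$

*Then for every $(P,C)$-method there is a problem in $\mathcal C_n$ on which it succeeds with probability less than $2/3$.*

Say that an iteration has *width* $q$ if it can be carried out in $O(1)$ rounds, in each of which a processor posts $O((q+1)n)$ words.

An iteration of the type used in [11], with $q$ working constraints, has width $q$. Each processor posts its $q$ rows of smallest slack, together with their slacks and multipliers. All processors can then select the working set and solve the reduced normal equations. Slacks and multipliers are updated within the blocks. The step length, the complementarity measure and the dual residual require only minima and sums over the four blocks.

The same reasoning applies when the working set consists of the most violated constraints or of a weighted random sample. It also applies when the reduced problem is solved exactly. A product with $A^T$, or a row of a linear sketch of $A$, adds one to the width.

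**COROLLARY 2.3.** *Suppose that a method succeeds with probability at least $2/3$ on every problem in $\mathcal C_n$.*

*(i) If it uses words of $w$ bits and at most $T$ iterations, whose widths always satisfy $\sum_t(q_t+1)\le Q$, then $Q=\Omega\big(n/(wT^2)\big)$.*

*(ii) If it makes $T$ sequential passes over the constraints with $S\ge n$ bits of memory, then $S=\Omega(n^2/T^3)$.*

*Proof.* In (i), take $P=O(T)$ and $C=O(wnQ)$. In (ii), each processor posts the memory contents after scanning its block, so that $P=4T$ and $C=4TS$. Apply Theorem 2.2. ∎

For polylogarithmic word length, a polylogarithmic width thus forces $n^{1/3}/\mathrm{polylog}(n)$ iterations. A polylogarithmic iteration count forces some iteration to have width $n/\mathrm{polylog}(n)$, however the widths are adapted.

The proof of Theorem 2.2 runs as follows.

- A chain of linear equations with Gaussian coefficients defines a scalar $\xi$. The constraints are random combinations of these equations, each with a small label term.
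- We alter the constraints whose label is closest to $\xi$ so that four of them certify optimality (Proposition 3.1).
- Without this alteration, a method satisfying (2.2) learns almost nothing about $\xi$ (Proposition 3.2).
- It therefore does not know where to look for the alteration, and it behaves almost as if none had been made (Proposition 3.3).

### 2.4. A matching upper bound

The following is a variant of Clarkson's algorithm [7]. We include it to show that Corollary 2.3 has the right dependence on $n$.

---

**Algorithm 1** Sampled working sets

**Parameters.** An upper bound $k\ge1$ on $|\mathcal A|$, and $q:=2kn$.

Give every constraint weight one.

**for** $t=1,2,\dots$ **do**

*Step 1.* Draw $q$ constraints independently, with probabilities proportional to the weights.

*Step 2.* Minimize $f$ subject to the drawn constraints. If the minimizer is feasible for (1.1), return it.

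*Step 3.* Double the weight of every constraint that the minimizer violates.

**end for**

---

**PROPOSITION 2.4.** *If (1.1) is feasible, $H$ is positive definite and $|\mathcal A|\le k$, then Algorithm 1 returns $x^*$ within $\lceil6k\ln(3m)\rceil$ iterations with probability at least $2/3$. On $\mathcal C_n$, it uses at most $8n$ constraints per iteration and is an $(O(\log n),O(n^2\log^2n))$-method.*

The proof is in Appendix A.5.

## 3. Hard Problems with Four Active Constraints

Assume the hypotheses of Theorem 2.2. From now on, $o(1)$ denotes a quantity that tends to zero with $\gamma$, uniformly in $n$, $P$ and $C$. All estimates assume that $\gamma$ is small enough. Note that $n\ge1/\gamma$ and $P^2\le\gamma n$. Set

$$\tau:=P+1,\qquad d:=\Big\lfloor\frac{n-5}{2\tau}\Big\rfloor .$$

Then $n/(8P)\le d\le n/4$, and hence

$$C/d^2\le64\gamma,\qquad \tau/d\le16\gamma. \tag{3.1}$$

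### 3.1. The chain

Let $G=(G_1,\dots,G_{2\tau})$ consist of $d\times d$ matrices with independent standard normal entries, and put $W_t:=G_t/\sqrt d$. Define forward and backward sequences by

$$u_0:=\mathbf 1,\quad u_t:=W_tu_{t-1},\qquad\quad g_{2\tau}:=e,\quad g_{t-1}:=W_t^Tg_t .$$

The scalar $\xi:=u_t^Tg_t$ does not depend on $t$.

Each of $\|u_t\|^2/d$ and $\|g_t\|^2$ is a product of at most $2\tau$ independent variables distributed as $\chi^2_d/d$. Such a product has mean one and variance at most $(1+2/d)^{2\tau}-1=o(1)$. Thus, for any fixed $t$,

$$\|u_t\|/\sqrt d\ge\tfrac34\ \text{ and }\ \|g_t\|\ge\tfrac34\quad\text{with probability }1-o(1). \tag{3.2}$$

### 3.2. The constraints

The variables are

$$x=(p,\ r_1,\dots,r_4,\ y_0,\dots,y_{2\tau-1}),\qquad p,r_j\in\mathbb R,\quad y_t\in\mathbb R^d.$$

If there are fewer than $n$ of them, we add variables that occur only in $\|x\|^2$. Let $\eta:=n^{-6}$ and

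$$f(x):=\tfrac12\|x\|^2-\eta^{-1}\mathbf 1^Ty_0+r_1+r_2+r_3+r_4 . \tag{3.3}$$

With the abbreviation $y_{2\tau}:=\eta pe$, define the residuals

$$\rho_t(x):=y_{t-1}-W_t^Ty_t,\qquad t=1,\dots,2\tau.$$

Let $\rho^{(1)}=\rho^{(2)}\in\mathbb R^{\tau d}$ stack the residuals with odd $t$, and let $\rho^{(3)}=\rho^{(4)}$ stack those with even $t$.

Divide $[-10,10)$ into $N:=2d^2$ cells of length $\delta:=10/d^2$, with midpoints $\theta_1,\dots,\theta_N$. Zero is a cell boundary. Block $j$ consists of the $N$ constraints

$$z_{j,i}^T\rho^{(j)}(x)+r_j-2\eta\theta_ip\ \ge\ -\eta\theta_i^2,\qquad i=1,\dots,N. \tag{3.4}$$

The vectors $z_{j,i}$, which we call *masks*, lie in $[-B,B)^{\tau d}$ with $B:=n^{11}$. There are $m=8d^2\le n^2$ constraints. The method receives their coefficients and right-hand sides rounded to the nearest multiple of $2^{-\ell}$.

In the *null distribution* $\mathbb P_0$, the masks are uniform, mutually independent, and independent of $G$.

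### 3.3. Planting the active constraints

For $0\le s\le t\le2\tau$, let $\Phi_{t,s}:=W_t\cdots W_{s+1}$, with $\Phi_{t,t}:=I$. Call $G$ *good* if

- $\|\Phi_{t,s}\|\le n^2$ for all $s\le t$;
- $0.01\le|\xi|<10$;
- $|\xi-\theta_{i^*}|\le0.495\,\delta$, where $i^*$ is the index of the cell containing $\xi$.

For good $G$, put $\theta:=\theta_{i^*}$ and $\Gamma:=\sum_{t=0}^{2\tau-1}\|g_t\|^2$. Define a point $\bar x$ and a scalar $\bar\lambda$ by

$$\bar p:=\frac{\xi-8\eta\theta+8\eta^2\theta^3}{1+\eta^2\Gamma+16\eta^2\theta^2},\qquad \bar y_t:=\eta\bar p\,g_t,\qquad \bar r_j:=\eta(2\theta\bar p-\theta^2),\qquad\bar\lambda:=1+\bar r_1. \tag{3.5}$$

Any added variables are set to zero. Define multipliers for the chain by

$$\mu_1:=\bar y_0-\eta^{-1}\mathbf 1,\qquad\mu_{t+1}:=\bar y_t+W_t\mu_t\quad(1\le t<2\tau). \tag{3.6}$$

Let $\alpha^{\rm o}$ and $\alpha^{\rm e}$ stack the vectors $\mu_t/\bar\lambda$ with odd and even $t$, respectively. All of these quantities depend only on $G$.

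To sample from the *planted distribution* $\mathbb P_1$, first sample from $\mathbb P_0$. If $G$ is good, replace two of the masks:

$$z_{2,i^*}:=\alpha^{\rm o}-z_{1,i^*},\qquad z_{4,i^*}:=\alpha^{\rm e}-z_{3,i^*}. \tag{3.7}$$

Here each coordinate is reduced modulo $2B$ into $[-B,B)$.

**PROPOSITION 3.1.** *Under $\mathbb P_1$, the following hold simultaneously with probability at least $0.96-o(1)$: $G$ is good; the rounded problem belongs to $\mathcal C_n$; its active constraints are those with $i=i^*$; and $\|x^*-(\xi,0,\dots,0)\|=o(1)$.*

### 3.4. Proof of the lower bound

The *odd side* consists of processors 1 and 2. Its input comprises their masks and the matrices $G_t$ with odd $t$. The *even side* is defined in the same way from processors 3 and 4. Under $\mathbb P_0$, the inputs of the two sides are independent.

**PROPOSITION 3.2.** *Fix a deterministic $(P,C)$-method and one of the two sides. Under $\mathbb P_0$, there are a random variable $Y$ and a factorization $\xi=\sigma\zeta$ such that*

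*(i) $Y$ determines $\Pi$, the input of the chosen side, and $\sigma$;*

*(ii) $\sigma>0$ almost surely, and $\sigma\ge1/2$ with probability $1-o(1)$;*

*(iii) $\zeta$ is standard normal, and $I(\zeta;Y)\le2C/d^2$.*

**PROPOSITION 3.3.** *For every deterministic $(P,C)$-method, the laws of $(G,\Pi)$ under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance $o(1)$.*

*Proof of Theorem 2.2.* Suppose that a method succeeds with probability at least $2/3$ throughout $\mathcal C_n$. We use it to guess the sign of $\xi$. If it returns a point, we take the sign of the first coordinate. If it returns a constraint $(j,i)$, we take the sign of $\theta_i$.

On the event in Proposition 3.1, success implies a correct guess. This is clear for an index. For a point, (2.1) gives $|\hat p-\xi|\le\frac34|\xi|+o(1)<|\xi|$. Under $\mathbb P_1$, the guess is thus correct with probability at least $0.64-o(1)$. By averaging, we can fix the random string so that this remains true.

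By Proposition 3.3, the guess is then correct with probability at least $0.64-o(1)$ under $\mathbb P_0$ as well. But the guess is a function of $Y$, and $\xi$ has the sign of $\zeta$. Proposition 3.2, Pinsker's inequality and (3.1) bound the probability of a correct guess by $1/2+o(1)$. For small $\gamma$ this is a contradiction. ∎

## 4. Extended Problems and Sparse Regression

In [11, Section 3], the constraints are relaxed to $Ax+v\ge b$, $v\ge0$, and a linear penalty on $v$ is added to the objective. For a problem in $\mathcal C_n$ and penalty weights greater than two, the relaxed problem has the unique solution $(x^*,0)$. Theorem 2.2 therefore applies to this formulation too, with the same notion of success. Only four indices have both of their constraints active.

The dual of a problem in $\mathcal C_n$ is to minimize $\frac12\|A^T\lambda-c\|^2-b^T\lambda$ over $\lambda\ge0$. Since $b<0$, the substitution $\beta_i:=|b_i|\lambda_i$ turns it into the nonnegative lasso problem

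$$\min_{\beta\ge0}\ \tfrac12\|X\beta-c\|^2+\|\beta\|_1,$$

where $X$ has columns $a_i/|b_i|$. By property 3, the solution is unique and has exactly four nonzero entries. If the columns are held in four blocks, Theorem 2.2 applies to the task of naming even one of these entries.

## 5. Conclusions

For methods that combine blocks of constraints through finite summaries, a small number of active constraints does not guarantee both small working sets and few iterations. With four active constraints, and with polylogarithmic iteration count and word length, the worst-case width is $n$ up to polylogarithmic factors.

This is a worst-case statement, and it is consistent with the favorable experiments in [11, 12]. In our examples, the slacks of the inactive constraints are only inverse polynomial in $n$. A theory that explains the success of working sets much smaller than $n$ must use more than the number of active constraints. The theorem does not cover messages of unbounded precision. Nor does it cover methods that exchange order $m$ bits, for example to match rows across blocks.

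Two questions remain open. For large $P$, there is a gap between our lower bound of order $n^2/P^2$ and the upper bound of order $n^2\log^2n$. Also, the cases $k=2$ and $k=3$ are unresolved. For $k=1$ and $H=I$ one pass suffices, since it is enough to project $-c$ onto the halfspace farthest from it.

## A. Proofs

### A.1. The planted problem

*Proof of Proposition 3.1.* We proceed in five steps.

*Step 1: $G$ is usually good.* We have $\mathbb E\|\Phi_{t,s}\|_F^2=d$, and there are at most $(2\tau+1)^2\le n$ pairs $(s,t)$. By Markov's inequality, the first condition for goodness fails with probability at most $n^{-2}$. Since $\mathbb E\xi^2=1$, the event $|\xi|\ge10$ has probability at most $0.01$.

Given $u_{2\tau-1}$, the variable $\xi$ is centered normal with variance $\|u_{2\tau-1}\|^2/d$. By (3.2), its conditional density $\varphi$ is bounded by one, except with probability $o(1)$. In that case $|\xi|<0.01$ has conditional probability at most $0.02$.

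Unimodality also gives $\sum_{j\in\mathbb Z}\varphi(s+j\delta)\le1/\delta+1$ for every $s$. So $\xi$ lies within $0.005\,\delta$ of a cell boundary with conditional probability at most $0.01(1+\delta)$. Altogether, $G$ is good with probability at least $0.96-o(1)$. Fix a good $G$.

*Step 2: sizes.* We have $\|g_t\|\le n^2$, $\Gamma\le n^5$ and $|\theta|\le10$. Then (3.5) gives

$$|\bar p-\xi|\le100\eta,\qquad|\bar r_j|\le320\eta,\qquad\sum_t\|\bar y_t\|^2\le121n^{-7}. \tag{A.1}$$

In particular, $\bar\lambda=1+o(1)$. Solving (3.6) yields

$$\mu_{t+1}=\sum_{s=0}^t\Phi_{t,s}\bar y_s-\eta^{-1}\Phi_{t,0}\mathbf 1,$$

so $\|\mu_t\|\le n^9$. It follows that $\|\alpha^{\rm o}\|_1+\|\alpha^{\rm e}\|_1\le2n^{10}$.

The reduction modulo $2B$ in (3.7) therefore changes some coordinate with probability at most $2n^{10}/(2B)=1/n$. Assume from now on that it changes none.

*Step 3: feasibility before rounding.* All residuals vanish at $\bar x$. The slack of constraint $(j,i)$ at $\bar x$ is thus

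$$\eta\big[(\bar p-\theta_i)^2-(\bar p-\theta)^2\big].$$

It is zero for $i=i^*$. Since $\delta\ge160/n^2$, (A.1) gives $|\bar p-\theta|\le0.496\,\delta$, and hence $|\bar p-\theta_i|\ge0.504\,\delta$ for $i\ne i^*$. Every other slack is therefore at least $0.008\,\eta\delta^2\ge n^{-10}$. The slacks at the origin are $\eta\theta_i^2\ge\eta\delta^2/4\ge n^{-10}$.

*Step 4: optimality before rounding.* Give each of the four active constraints the multiplier $\bar\lambda$. By (3.7), the weighted sum of their left-hand sides is

$$\sum_{t=1}^{2\tau}\mu_t^T\rho_t(x)+\bar\lambda\sum_{j=1}^4r_j-8\bar\lambda\eta\theta p .$$

We check that its gradient equals $\nabla f(\bar x)$. For the components $r_j$, this is the definition of $\bar\lambda$. For the components $y_t$, it is (3.6). For the component $p$, we need

$$\bar p=-\eta\,g_{2\tau-1}^T\mu_{2\tau}-8\bar\lambda\eta\theta. \tag{A.2}$$

From (3.6),

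$$g_0^T\mu_1=\eta\bar p\|g_0\|^2-\xi/\eta,\qquad g_t^T\mu_{t+1}=\eta\bar p\|g_t\|^2+g_{t-1}^T\mu_t .$$

Hence $g_{2\tau-1}^T\mu_{2\tau}=\eta\bar p\,\Gamma-\xi/\eta$. On substituting this and the value of $\bar\lambda$, (A.2) becomes the definition of $\bar p$. So the optimality conditions hold at $\bar x$.

*Step 5: rounding.* All coefficients have magnitude at most $n^{14}$, and $c$ is integral. Let $\mathcal A$ index the four constraints with $i=i^*$. Along the line segment from the exact data to the rounded data, consider

$$\lambda=(A_{\mathcal A}A_{\mathcal A}^T)^{-1}(b_{\mathcal A}+A_{\mathcal A}c),\qquad x=A_{\mathcal A}^T\lambda-c. \tag{A.3}$$

At the exact data these equal $\bar\lambda\mathbf 1$ and $\bar x$. The columns of $A_{\mathcal A}$ belonging to $r_1,\dots,r_4$ form an identity matrix along the whole segment. Thus $A_{\mathcal A}A_{\mathcal A}^T\succeq I$ throughout.

Consequently, the derivatives of $\lambda$, $x$ and $Ax-b$ with respect to the data are bounded by a fixed power of $n$. Choose $K\ge11$ so large that rounding changes each of these vectors by at most $n^{-11}$ in norm. Then (A.3) gives the solution $x^*$ of the rounded problem and its multipliers, and properties 1–3 hold.

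By (A.1), $\|x^*-(\xi,0,\dots,0)\|=o(1)$, so $1/200\le\|x^*\|\le11$. Finally, the optimality conditions give

$$f(0)-f(x^*)=\tfrac12\|x^*\|^2-\lambda^Tb_{\mathcal A}=\tfrac12\|x^*\|^2+O(\eta).$$

This proves property 4. ∎

### A.2. An entropy inequality

We use the geometric Brascamp–Lieb inequality [4, 5]. Let $\mathsf P_1,\dots,\mathsf P_s$ be orthogonal projections of a Euclidean space, and let $c_i>0$ satisfy $\sum_ic_i\mathsf P_i=I$. The inequality states that

$$\int\prod_i\varphi_i(\mathsf P_ix)^{c_i}\,dx\le1$$

whenever each $\varphi_i$ is a probability density on the range of $\mathsf P_i$.

Let $X$ have finite second moments and finite entropy, and take $\varphi_i$ to be the density of $\mathsf P_iX$. Nonnegativity of relative entropy gives the entropy form [6]:

$$h(X)\le\sum_ic_i\,h(\mathsf P_iX). \tag{A.4}$$

The next lemma combines (A.4) with the change of variables introduced by Tyler [21]. Let $\nu_0$ be the uniform distribution on the unit sphere of $\mathbb R^d$.

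**LEMMA A.1.** *Let $X$ be a random $r\times d$ matrix with finite second moments and finite entropy. Let $\nu$ be a distribution on the unit sphere with $D(\nu\|\nu_0)<\infty$. Then*

$$\int h(Xv)\,\nu(dv)\ \ge\ \frac{h(X)}d-\frac rd\,D(\nu\|\nu_0).$$

*Proof.* We twice use the standard inequality

$$\int\psi\,d\nu\le D(\nu\|\nu_0)+\ln\int e^\psi\,d\nu_0. \tag{A.5}$$

Consider $\Psi(L):=\int\ln\|Lv\|\,\nu(dv)$ on the matrices of determinant one. Apply (A.5) to $\psi(v)=-\frac12\ln|a^Tv|$. It shows that $\int\ln|a^Tv|\,\nu(dv)$ is bounded below, uniformly over unit vectors $a$. Taking $a$ to be a leading right singular vector of $L$ gives $\Psi(L)\ge\ln\|L\|-\text{const}$. Hence $\Psi$ attains its minimum at some $L$.

Put $\omega:=Lv/\|Lv\|$, with $v$ drawn from $\nu$. Differentiating $\Psi(e^{sM}L)$ at $s=0$ shows that $\mathbb E\,\omega^TM\omega=0$ for every $M$ of trace zero. Therefore $\mathbb E\,\omega\omega^T=I/d$.

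Let $X':=XL^{-1}$, so that $h(X')=h(X)$. For a fixed unit vector $a$, write $\phi(a):=h(X'a)$. The second moments bound $\phi$ from above. Completing $a$ to an orthonormal basis and using subadditivity of entropy then bounds $\phi$ from below.

The mean of a bounded random vector in finite dimension is a finite convex combination of its values. So there are unit vectors $\omega_i$ and weights $\beta_i>0$ with

$$\sum_i\beta_i\omega_i\omega_i^T=I/d,\qquad\sum_i\beta_i\phi(\omega_i)=\mathbb E\,\phi(\omega).$$

Apply (A.4) to $X'$, with the projections $Z\mapsto Z\omega_i\omega_i^T$ and the weights $c_i=d\beta_i$. This gives $\mathbb E\,\phi(\omega)\ge h(X)/d$.

Since $Xv=\|Lv\|\,X'\omega$, we obtain

$$\int h(Xv)\,\nu(dv)\ge\frac{h(X)}d+r\,\Psi(L).$$

Integration in polar coordinates gives $\int\|Lv\|^{-d}\nu_0(dv)=1/\det L=1$. Thus (A.5), with $\psi(v)=-d\ln\|Lv\|$, yields $\Psi(L)\ge-D(\nu\|\nu_0)/d$. ∎

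For $r=d$, the coefficient of $D(\nu\|\nu_0)$ is exactly one. This is what makes the information accumulate additively along the chain, rather than exponentially.

### A.3. Products of Gaussian matrices

*Proof of Proposition 3.2.* All probabilities refer to $\mathbb P_0$. Let $\Pi_t$ be the transcript of the first $t$ rounds. For $0\le t\le P=\tau-1$, define

$$R_t:=(G_1,\dots,G_t,\ G_{2\tau-t+1},\dots,G_{2\tau}),\qquad F_t:=(\Pi_t,R_t).$$

We use the following elementary fact. Suppose that the inputs of the two sides are conditionally independent given $F$. Let $Z$ be a function of $F$ and of the input of one side. Then the inputs remain conditionally independent given $(F,Z)$, and the conditional law of the other side's input is unchanged.

The variable $F_t$ is obtained from $F_{t-1}$ by adding one such $Z$ for each side. Hence the two inputs are conditionally independent given every $F_t$.

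Define

$$v_t:=u_t/\|u_t\|,\qquad w_t:=G_tv_{t-1}.$$

For $t\ge1$, the vector $w_t$ is standard normal and $v_t=w_t/\|w_t\|$ is uniform on the sphere. We claim that, for $1\le t\le P$,

$$I(w_{t+1};F_t)\le I(w_t;F_{t-1})+\frac1d\,I(G_{t+1};F_t). \tag{A.6}$$

We first bound the last term. Since $G_{t+1}$ is independent of $R_t$, we have $I(G_{t+1};F_t)\le I(G_{t+1};\Pi\mid R_t)$. In the ordering $G_1,G_{2\tau},G_2,G_{2\tau-1},\dots$, the matrices preceding $G_{t+1}$ are exactly those in $R_t$. The chain rule gives

$$\sum_{t=1}^PI(G_{t+1};F_t)\le I(G;\Pi)\le C. \tag{A.7}$$

Also, $I(w_1;F_0)=0$. We may therefore assume inductively that the right-hand side of (A.6) is finite.

To prove (A.6), call the side holding $G_t$ the first side and the side holding $G_{t+1}$ the second. The matrix $G_{2\tau-t+1}$ belongs to the second side. Let $F'$ consist of $F_{t-1}$, this matrix, and the messages posted by the second side in round $t$. The elementary fact has two consequences.

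- The vector $w_t$ is a function of $F_{t-1}$ and $G_t$, so it has the same law given $F'$ as given $F_{t-1}$. If $\nu_{F'}$ is the law of $v_t$ given $F'$, then
$$\mathbb E\,D(\nu_{F'}\|\nu_0)=I(v_t;F')\le I(w_t;F_{t-1}).$$
- Passing from $F'$ to $F_t$ adds only information from the first side. This determines $v_t$ and leaves the conditional law of $G_{t+1}$ unchanged.

Apply Lemma A.1 with $r=d$, with $\nu=\nu_{F'}$, and with $X$ distributed as $G_{t+1}$ given $F'$. Its finiteness hypotheses hold almost surely. Averaging over $F'$ gives

$$h(w_{t+1}\mid F_t)\ge\frac1d\,h(G_{t+1}\mid F_t)-I(w_t;F_{t-1}).$$

Both $w_{t+1}$ and $G_{t+1}$ are standard normal, so $h(w_{t+1})=h(G_{t+1})/d$. Subtracting proves (A.6).

Put $w:=w_\tau$ and $w':=G_{\tau+1}^Tg_{\tau+1}/\|g_{\tau+1}\|$. Sum (A.6) and use (A.7). Then repeat the argument for the reversed chain of transposed matrices. The results are

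$$I(w;F_P)\le C/d,\qquad I(w';F_P)\le C/d. \tag{A.8}$$

Suppose that the chosen side holds $G_\tau$. Let $Y$ consist of $F_P$ and that side's input, and set

$$\zeta:=v_\tau^Tw',\qquad\sigma:=\|u_\tau\|\,\|g_{\tau+1}\|/\sqrt d.$$

Then $\xi=u_\tau^Tg_\tau=\sigma\zeta$. Statement (i) holds by construction, and (ii) follows from (3.2). The vector $w'$ is standard normal and independent of $v_\tau$, so $\zeta$ is standard normal.

Given $Y$, the vector $v_\tau$ is fixed, while $w'$ has the same law as it does given $F_P$. Apply Lemma A.1 conditionally on $F_P$, with $r=1$, $X=w'^T$, and $\nu$ the conditional law of $v_\tau$. As before, averaging gives

$$I(\zeta;Y)\le\frac{I(w';F_P)+I(v_\tau;F_P)}d\le\frac{2C}{d^2}.$$

If the chosen side holds $G_{\tau+1}$, exchange the roles of $w$ and $w'$. That is, take $\zeta:=w^Tw'/\|w'\|$ and $\sigma:=\|u_{\tau-1}\|\,\|g_\tau\|/\sqrt d$. ∎

### A.4. The planting cannot be detected

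*Proof of Proposition 3.3.* Fix $G$ and a transcript $\pi$ with $\mathbb P_0(\pi\mid G)>0$. Let $E_j$ be the set of mask tables $(z_{j,1},\dots,z_{j,N})$ for which processor $j$, presented with the earlier messages of $\pi$, posts its own messages in $\pi$.

The set $E_j$ depends only on $\pi$ and on the matrices of that processor's side. The transcript equals $\pi$ exactly when every table lies in its set. Writing $|E_j|$ for the uniform measure of $E_j$, we have

$$\mathbb P_0(\pi\mid G)=\prod_{j=1}^4|E_j|.$$

Let $\psi_{j,i}$ be the density of $z_{j,i}$, relative to the uniform distribution, when the table is uniform on $E_j$. Its total variation distance from uniform is

$$\varepsilon_{j,i}:=1-\int\min\{\psi_{j,i},1\}.$$

*Step 1: comparing the two laws.* If $G$ is not good, the two conditional laws agree. If $G$ is good, then (3.7) gives

$$\frac{\mathbb P_1(\pi\mid G)}{\mathbb P_0(\pi\mid G)}=\int\psi_{1,i^*}(z)\,\psi_{2,i^*}(\alpha^{\rm o}-z)\,dz\ \cdot\int\psi_{3,i^*}(z)\,\psi_{4,i^*}(\alpha^{\rm e}-z)\,dz .$$

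Here $dz$ is the uniform probability measure, and subtraction is modulo $2B$.

For $s,t\ge0$ we have $st\ge\min\{s,1\}+\min\{t,1\}-1$. The first integral is therefore at least $1-\varepsilon_{1,i^*}-\varepsilon_{2,i^*}$, and the second is at least $1-\varepsilon_{3,i^*}-\varepsilon_{4,i^*}$. Applying the same inequality to their product shows that the ratio is at least $1-\sum_j\varepsilon_{j,i^*}$.

Since $G$ has the same law under both distributions, the total variation distance in question is at most

$$\sum_{j=1}^4\mathbb E_0\,\varepsilon_{j,i^*}. \tag{A.9}$$

Here $i^*$ indexes the cell containing $\xi$, and $\varepsilon_{j,i^*}:=0$ if there is no such cell.

*Step 2: most masks are nearly uniform.* Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. With Pinsker's inequality, this gives

$$2\sum_{i=1}^N\varepsilon_{j,i}^2\le\ln\frac1{|E_j|}\le\ln\frac1{\mathbb P_0(\pi\mid G)}.$$

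The expectation of the last expression is the conditional entropy of $\Pi$ given $G$, which is at most $C$. Hence

$$\mathbb E_0\sum_i\varepsilon_{j,i}^2\le C/2. \tag{A.10}$$

*Step 3: the index $i^*$ is typical.* Apply Proposition 3.2 to the side containing processor $j$. All the numbers $\varepsilon_{j,i}$ are functions of $Y$, and $i^*$ indexes the cell containing $\sigma\zeta$.

Since $0\le\varepsilon_{j,i^*}\le1$, Pinsker's inequality lets us replace $\zeta$ by a standard normal variable independent of $Y$. This changes $\mathbb E_0\,\varepsilon_{j,i^*}$ by at most $\sqrt C/d$. After the replacement, on the event $\sigma\ge1/2$, each cell has probability at most $\delta$ given $Y$. The Cauchy–Schwarz inequality and (A.10) now yield

$$\mathbb E_0\,\varepsilon_{j,i^*}\le\frac{\sqrt C}d+\mathbb P_0(\sigma<\tfrac12)+\sqrt{\frac{\delta C}2}.$$

Because $\delta=10/d^2$, this is $o(1)$ by (3.1). So (A.9) is $o(1)$. ∎

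### A.5. The upper bound

*Proof of Proposition 2.4.* We follow Clarkson [7], using the symmetry argument of [10, 19].

Draw $q+1$ constraints independently from the current weights. By the optimality conditions and Carathéodory's theorem, at most $n$ of the draws suffice to determine the resulting minimizer. Removing any other draw leaves that minimizer unchanged. By symmetry, the last draw is violated by the minimizer for the first $q$ with probability at most $n/(q+1)\le1/(2k)$.

Thus an iteration multiplies the expected total weight by at most $1+1/(2k)$. If the weights are frozen at termination, their expected total after $t$ iterations is at most $me^{t/(2k)}$.

A minimizer computed in Step 2 has objective value at most $f(x^*)$. If it satisfies all constraints in $\mathcal A$, it must equal $x^*$. So every iteration that does not terminate doubles a weight in $\mathcal A$. After $t$ such iterations, some weight is at least $2^{t/k}$. By Markov's inequality, this has probability at most $m(\sqrt e/2)^{t/k}$, which is at most $1/3$ for $t\ge6k\ln(3m)$.

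To carry out an iteration, each processor posts its total weight, a flag indicating whether it found a violation, and $q$ independent draws from its own block. The shared random string selects the global sample from these draws. Every processor then solves the reduced problem. On $\mathcal C_n$ we take $k=4$, so a round costs $O(n^2\log n)$ bits and $O(\log n)$ rounds suffice. ∎
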